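# ERROR AND RESIDUAL PROPAGATION IN ABS METHODS WITH SEQUENTIAL SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Broyden's error model, we determine how nearly an ABS method can be optimal for the error and for the residual at once, when its upper triangular scaling matrix is built one equation at a time. Suppose that the singular values are known to lie in $[\alpha,\beta]$. Over matrices of all orders, the least possible loss factor against the best triangular scaling, measured by the excess of the squared Frobenius norms, is exactly $(\alpha+\beta)^2/(4\alpha\beta)$. In the spectral norm the minimax amplification is found to within $1/2$. Without bounds on the singular values, every deterministic rule gives exponential amplification on some matrices that have an almost optimal scaling.

*Key words and phrases:* ABS methods, backward error analysis, optimal stability, Kantorovich constant, online algorithm.

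## 1. Introduction

Let $A=[a_1,\ldots,a_n]$ be a real nonsingular matrix of order $n\ge2$, and consider the system

$$A^Tx=b. \tag{1.1}$$

A method of the ABS class (Abaffy *et al.* (1984), Abaffy and Spedicato (1989)) uses nonsingular matrices $P=[p_1,\ldots,p_n]$ and $V=[v_1,\ldots,v_n]$ for which $V^TA^TP$ is lower triangular. It proceeds as follows.

Choose $x_0\in R^n$.

For $k=1,\ldots,n$

$$x_k=x_{k-1}-p_k\,v_k^T(A^Tx_{k-1}-b)/(v_k^TA^Tp_k) \tag{1.2}$$

end for.

In the model of Broyden (1974, 1985), one iterate $x_k$ is perturbed and everything else, including $P$ and $V$, is computed exactly. Let $E_k$ be the orthogonal projector onto the span $\mathcal F_k$ of the coordinate vectors $e_1,\ldots,e_k$, and put

$$\Pi_k=VE_kV^{-1}.$$

Galántai (1991, (2.12) and (2.15)) showed that the remaining steps multiply the perturbation of the iterate by $(A\Pi_kA^{-1})^T$, and that of the residual by $\Pi_k^T$. A projector of rank $k$ has spectral norm at least $1$ and Frobenius norm at least $\sqrt k$. The error matrices attain these minima for all $k$ exactly when $V^TA^TAV$ is diagonal (Broyden (1985)). The residual matrices do so exactly when $V^TV$ is diagonal (Galántai (1991)). Both conditions hold only if the $v_j$ are singular vectors of $A$.

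We ask how nearly both conditions can be met by a method that reads one equation per step. By a *scaling* we mean a nonsingular upper triangular $V$. If $A^TP$ is lower triangular, as in the method of Huang (1975), then all scalings are admissible and give the same exact iterates. Indeed, $x_k$ is the point of $x_0+\operatorname{span}(p_1,\ldots,p_k)$ that satisfies the first $k$ equations. The choice of $V$ thus affects only the stability.

Write $\|\cdot\|$ for the Euclidean and spectral norms, and define

$$\mu(A,V)=\max_{1\le k<n}\max\{\|A\Pi_kA^{-1}\|,\|\Pi_k\|\},$$

$$\delta_k(A,V)=\|A\Pi_kA^{-1}\|_F^2+\|\Pi_k\|_F^2-2k,\qquad \delta(A,V)=\max_{1\le k<n}\delta_k(A,V).$$

For perturbations with unit covariance, $\delta_k$ is the total excess of the two mean squares over their minima. Let $\mu_*(A)$ and $\delta_*(A)$ be the least values of $\mu$ and $\delta$ over all scalings. They are attained, because the families $(\Pi_k)$ form a closed set.

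A *sequential rule* produces a scaling in which $v_k$ is a function of $n$ and $a_1,\ldots,a_k$. These functions are deterministic but otherwise arbitrary. Examples are Huang's choice $V=I$ and the choice that makes the columns of $AV$ orthogonal. For $0<\alpha<\beta$, let $\mathcal A(\alpha,\beta)$ be the set of square matrices, of all orders, with singular values in $[\alpha,\beta]$. Its Kantorovich constant is

$$\rho=(\alpha+\beta)^2/(4\alpha\beta).$$

We show that orthogonalization with respect to $A^TA+\alpha\beta I$ gives $\delta\le\rho\,\delta_*$ on $\mathcal A(\alpha,\beta)$. No sequential rule has a smaller factor, even on the matrices with arbitrarily small $\delta_*$. For the two classical choices the factor is $1+(\beta/\alpha)^2$. We also find, to within $1/2$, the least value of $\mu$ that a sequential rule can guarantee for the matrices in $\mathcal A(\alpha,\beta)$ with $\mu_*\le K$.

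If the singular values are unrestricted, every sequential rule lets $\mu$ grow exponentially with $n$ on some matrices with $\delta_*<\epsilon$. In contrast, an explicit scaling computed from the whole matrix has $\delta<2(e^\epsilon-1)$ on all such matrices.

We know of no earlier quantitative study of the two optimality conditions together, but several of our tools are known. Fukaya *et al.* (2020) use the Cholesky factor of a shifted Gram matrix as a preconditioner for the QR factorization. The matrix in Lemma 3.1 is a form of the standard example for triangular truncation (Kwapień and Pełczyński (1970)). Ill-conditioned bases with small partial sum projectors occur in McCarthy and Schwartz (1965). Comparison with the best choice in hindsight is the competitive analysis of Sleator and Tarjan (1985). Nikolov *et al.* (2026) apply it to a different matrix factorization problem.

## 2. Error analysis of the shifted and polar scalings

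The quantities $\mu$ and $\delta_k$ do not change if $A$ is multiplied by a nonzero scalar, or on the left by an orthogonal matrix. We may therefore replace $A$ by its triangular QR factor $R$. When working in $\mathcal A(\alpha,\beta)$ we may also assume $\alpha\beta=1$, so that

$$4\rho=(\beta+1/\beta)^2,\qquad 4(\rho-1)=(\beta-1/\beta)^2.$$

Fix $k$ and partition after the $k$-th row and column. For any scaling,

$$R=\begin{bmatrix}R_1&C\\0&R_2\end{bmatrix},\qquad \Pi_k=\begin{bmatrix}I&Y\\0&0\end{bmatrix},\qquad R\Pi_kR^{-1}=\begin{bmatrix}I&X\\0&0\end{bmatrix}, \tag{2.1}$$

where

$$C=R_1Y-XR_2. \tag{2.2}$$

In this notation

$$\delta_k=\|X\|_F^2+\|Y\|_F^2,\qquad \|R\Pi_kR^{-1}\|^2=1+\|X\|^2,\qquad \|\Pi_k\|^2=1+\|Y\|^2. \tag{2.3}$$

In particular $\mu^2\le1+\delta$. If $G$ is positive definite and $V^TGV$ is diagonal, then $\Pi_k$ is the $G$-orthogonal projector onto $\mathcal F_k$, and $Y=G_{11}^{-1}G_{12}$.

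We shall also use the singular values $\sigma_-\le\sigma_+$ of $\begin{bmatrix}d&g\\0&h\end{bmatrix}$, where $d,h>0$. They satisfy

$$\sigma_-\sigma_+=dh,\qquad(\sigma_+-\sigma_-)^2=(d-h)^2+g^2. \tag{2.4}$$

Define the *shifted scaling* $\hat V$ by

$$\hat v_k=e_k-\sum_{j<k}\frac{a_k^TA\hat v_j}{\|A\hat v_j\|^2+\alpha\beta\|\hat v_j\|^2}\,\hat v_j\qquad(k=1,\ldots,n). \tag{2.5}$$

This is the Gram–Schmidt process for $G=A^TA+\alpha\beta I$. It is sequential, since $A\hat v_j$ involves only $a_1,\ldots,a_j$. For $\alpha\beta=1$ its blocks are

$$\hat Y=(R_1^TR_1+I)^{-1}R_1^TC,\qquad \hat X=-(R_1R_1^T+I)^{-1}CR_2^{-1}. \tag{2.6}$$

First we compare these with the blocks $X,Y$ of an arbitrary scaling in the Frobenius norm. Take singular value decompositions $R_i=U_i\Sigma_iW_i^T$. Replace $C,X,Y$ by $U_1^TCW_2$, $U_1^TXU_2$, $W_1^TYW_2$, and transform $\hat X,\hat Y$ likewise. Then (2.2) and (2.6) become scalar relations. In each position,

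$$c=sy-xt,\qquad \hat y=\frac{sc}{s^2+1},\qquad \hat x=-\frac{c}{t(s^2+1)},$$

where $s$ and $t$ are singular values of $R_1$ and $R_2$. We have $1/\beta\le t\le\beta$, because $R_2$ and $R_2^{-1}$ are submatrices of $R$ and $R^{-1}$. Since $c^2\le(s^2+t^2)(x^2+y^2)$,

$$\hat x^2+\hat y^2\le\frac{(s^2+t^2)(s^2+t^{-2})}{(s^2+1)^2}(x^2+y^2)=\left\{1+\frac{s^2(t-1/t)^2}{(s^2+1)^2}\right\}(x^2+y^2).$$

The factor in braces is at most $1+(\beta-1/\beta)^2/4=\rho$. Summation over all positions proves the following result.

**THEOREM 2.1.** *If $A\in\mathcal A(\alpha,\beta)$, then $\delta_k(A,\hat V)\le\rho\,\delta_k(A,V)$ for every scaling $V$ and every $k$. In particular $\delta(A,\hat V)\le\rho\,\delta_*(A)$.*

The classical choices have $Y=0$ and $X=0$, respectively. For them the same computation gives the factors $1+s^2/t^2$ and $1+t^2/s^2$. Nearly diagonal matrices of order two show that the resulting bound $1+(\beta/\alpha)^2$ is sharp.

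Next we consider the spectral norm. Suppose that $\mu(A,V)\le K=1/\cos\theta$ with $0\le\theta<\pi/2$, so that $\|X\|,\|Y\|\le\tan\theta$. Let $\xi$ and $z$ be unit vectors and put $f=R_1(R_1^TR_1+I)^{-1}\xi$. Then $\|f\|\le1/2$, $\|R_1^Tf\|\le1$ and $\xi^T\hat Yz=f^TCz$. Hence, using (2.2) for the second bound,

$$|\xi^T\hat Yz|\le\tfrac12\|Cz\|,\qquad |\xi^T\hat Yz|\le\left(1+\tfrac12\|R_2z\|\right)\tan\theta.$$

Add these inequalities with the weights $\sin^2\theta$ and $\cos^2\theta$. As $\|Cz\|^2+\|R_2z\|^2\le\beta^2\le4\rho$, we obtain

$$|\xi^T\hat Yz|\le\sin\theta\left\{\cos\theta+\tfrac12\left(\|Cz\|\sin\theta+\|R_2z\|\cos\theta\right)\right\}\le\sin\theta\,(\cos\theta+\sqrt\rho).$$

There is also a bound free of $K$. If $C\ne0$, choose the unit vectors so that $\|Cz\|=\|C\|$ and $R_1\xi$ is a positive multiple of $Cz$. On the plane spanned by $(\xi,0)$ and $(0,z)$, the map $R$ is represented in orthonormal bases by a triangular matrix with off-diagonal entry $\|C\|$. By (2.4), $\|C\|\le\beta-1/\beta$. Therefore $\|\hat Y\|^2\le\|C\|^2/4\le\rho-1$.

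Finally, replace $R$ by $R^{-1}$, whose blocks are $R_1^{-1}$, $-R_1^{-1}CR_2^{-1}$ and $R_2^{-1}$. Relations (2.2) and (2.6) remain true with $X,Y$ interchanged and $\hat X,\hat Y$ interchanged. Thus $\hat X$ obeys the same two bounds as $\hat Y$.

**THEOREM 2.2.** *If $A\in\mathcal A(\alpha,\beta)$, then $\mu(A,\hat V)\le\sqrt\rho$. If in addition $\mu_*(A)\le K$, then*

$$\sqrt{\mu(A,\hat V)^2-1}\le\sqrt{1-K^{-2}}\,(\sqrt\rho+1/K).$$

The first assertion also follows from Wielandt's inequality (Horn and Johnson (1985), Section 7.4).

The dependence on $\beta/\alpha$ can be removed if the whole matrix is available. Put $H=(A^TA)^{1/2}$, and define the *polar scaling* $\bar V$ by requiring $\bar V^TH\bar V$ to be diagonal. For an arbitrary scaling put $F=[e_1,\ldots,e_k]$ and $Z^T=[I,\,Y]$. Then $Z^TF=I$ and $[I,\,X]=R_1Z^TR^{-1}$, so

$$\det(I+YY^T)=\det(Z^TZ),\qquad \det(I+XX^T)=\det(F^TH^2F)\det(Z^TH^{-2}Z).$$

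For the polar scaling $Z=HF(F^THF)^{-1}$, and both determinants equal

$$\omega=\det(F^TH^2F)/\det(F^THF)^2.$$

For an arbitrary scaling, two applications of the inequality $\det(M_1^TM_2)^2\le\det(M_1^TM_1)\det(M_2^TM_2)$ give

$$\det(Z^TZ)\det(Z^TH^{-2}Z)\ge\det(Z^TH^{-1}Z)^2\ge\det(F^THF)^{-2}.$$

Hence $\omega\le\det(I+XX^T)\det(I+YY^T)$. Every matrix $M$ satisfies $1+\|M\|_F^2\le\det(I+MM^T)\le\exp\|M\|_F^2$, and the next theorem follows.

**THEOREM 2.3.** *For every nonsingular $A$, every scaling $V$ and every $k$,*

$$\delta_k(A,\bar V)\le2\left(e^{\delta_k(A,V)}-1\right).$$

## 3. Lower bounds for the sequential rules

Fix a sequential rule. It will be enough to follow an error made in $x_1$. Write $\Pi_1=e_1\phi^T$. Then $\phi_1=1$ and $\phi^Tv_k=0$ for $k\ge2$, so $\phi_k$ depends only on $n$ and $a_1,\ldots,a_k$.

We shall make the rule choose certain components of $\phi$ before their favorable signs are revealed. A coupling between two equations suffices for this, but a strong one makes every scaling poor at the step between them. We therefore spread the coupling over many interlaced equations, so that little of it crosses any single step.

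Call $(T,u,w)$ an *$\eta$-triple* of order $2N$ if the following conditions hold.

(a) $T$ is $2N\times2N$, and $T_{ij}=0$ unless $i$ is odd, $j$ is even and $i<j$.

(b) $\|T\|=\|u\|=\|w\|=1$, $Tw=u$ and $T^Tu=w$.

(c) $\|TE_k-E_kT\|_F\le\eta$ for all $k$.

Then $u$ is supported on the odd indices and $w$ on the even ones.

**LEMMA 3.1.** *An $\eta$-triple exists for every $\eta>0$.*

PROOF. Let $S_{2i-1,2j}=1/(j-i+1)$ for $1\le i\le j\le N$, and let the other entries of $S$ vanish. Put $h_N=1+1/2+\cdots+1/N$. Up to sign, $SE_k-E_kS$ consists of the entries with $2i-1\le k<2j$. These satisfy $i\le\lceil k/2\rceil\le j$, so at most $p$ of them equal $1/p$. Hence $\|SE_k-E_kS\|_F^2\le h_N$.

The nonzero entries of $S$ lie in $N$ rows and $N$ columns, and their sum is $\sum_{p\le N}(N-p+1)/p\ge N(h_N-1)$. Thus $\|S\|\ge h_N-1$. Take $T=S/\|S\|$ with $N$ large, and let $u,w$ be a pair of leading singular vectors. ∎

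**LEMMA 3.2.** *Given an $\eta$-triple, $d>0$ and $g\ge0$, put*

$$B=\operatorname{diag}(d,1,d,1,\ldots,d,1)+gT. \tag{3.1}$$

*Then*

$$Bu=du,\qquad Bw=gu+w,\qquad u^TB=du^T+gw^T,\qquad w^TB=w^T. \tag{3.2}$$

*The singular values of $B$ lie between those of $\begin{bmatrix}d&g\\0&1\end{bmatrix}$, and for all $k$*

$$\|BE_kB^{-1}-E_k\|_F\le g\eta,\qquad\|B^{-1}E_kB-E_k\|_F\le g\eta/d. \tag{3.3}$$

PROOF. Relations (3.2) follow from (a) and (b). Take a singular value decomposition of the submatrix of $T$ formed by the odd rows and even columns. It shows that $B$ is orthogonally similar to a direct sum of matrices $\begin{bmatrix}d&tg\\0&1\end{bmatrix}$ with $0\le t\le1$. The claim on singular values now follows from (2.4).

The matrix $Z=TE_k-E_kT$ has the zero pattern (a), so $ZB=Z$ and $BZ=dZ$. Consequently $BE_kB^{-1}-E_k=gZ$ and $B^{-1}E_kB-E_k=-gZ/d$. ∎

**LEMMA 3.3.** *Let the first $r\ge1$ columns of a nonsingular upper triangular matrix of order $n\ge r+2N$ be given, together with $z\in R^r$, $d>0$ and $g\ge0$. Suppose that an $\eta$-triple of order $2N$ exists. Then it can be chosen so that, if the next $2N$ columns are*

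$$\begin{bmatrix}zw^T\\B\\0\end{bmatrix}$$

*with $B$ as in (3.1), the rule gives $\sum_i\phi_{r+i}u_i\ge0$.*

PROOF. Changing the sign of both the $i$-th row of $T$ and $u_i$ gives another $\eta$-triple with the same $w$. By (a), this does not alter the first $r+i$ columns of the matrix. Hence it does not alter $\phi_1,\ldots,\phi_{r+i}$. For $i=1,3,\ldots,2N-1$ in turn, make this change if $\phi_{r+i}u_i<0$. ∎

We first treat $\mathcal A(\alpha,\beta)$, again with $\alpha\beta=1$. Choose $c>0$ and $g\ge0$ with $c^2+g^2=4(\rho-1)$. Apply Lemma 3.3 with $r=d=1$ to the matrix

$$A=\begin{bmatrix}1&cw^T\\0&B\end{bmatrix},\qquad B=I+gT. \tag{3.4}$$

The nonzero rows and the nonzero columns of $A-I$ have disjoint index sets, and $\|A-I\|\le\sqrt{c^2+g^2}=\beta-1/\beta$. The decomposition used in Lemma 3.2, together with (2.4), shows that $A\in\mathcal A(1/\beta,\beta)$.

Let $X,Y$ be the row vectors in (2.1) that the rule gives for $k=1$. Then $\phi^T=[1,\,Y]$, so $Yu\ge0$. Multiplying $cw^T=Y-XB$ by $B^{-1}w=w-gu$, we find

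$$Yw-Xw=c+gYu\ge c. \tag{3.5}$$

Thus $\|X\|+\|Y\|\ge c$, and by (2.3) the scaling $V$ of the rule satisfies

$$\delta(A,V)\ge c^2/2,\qquad\mu(A,V)^2\ge1+c^2/4. \tag{3.6}$$

To find a good scaling for the same matrix, put

$$Y_*=\frac{c\,(2w-gu)^T}{4+g^2},\qquad X_*=-\frac{c\,(2w+gu)^T}{4+g^2},\qquad V_*=\begin{bmatrix}1&-Y_*\\0&I\end{bmatrix}.$$

By (3.2), $Y_*-X_*B=cw^T$. Both rows have the length

$$\ell=c/\sqrt{4+g^2}=c/\sqrt{4\rho-c^2}.$$

For $0\le k<2N$ let $\Omega=BE_kB^{-1}$, with $E_0=0$. The projectors of $V_*$ are

$$\Pi_{k+1}=\begin{bmatrix}1&Y_*(I-E_k)\\0&E_k\end{bmatrix},\qquad A\Pi_{k+1}A^{-1}=\begin{bmatrix}1&X_*(I-\Omega)\\0&\Omega\end{bmatrix}.$$

By (3.3), both lie within $\ell'=\ell+(1+\ell)g\eta$ of $E_{k+1}$ in the Frobenius norm. Hence

$$\delta_*(A)\le2\ell'^2,\qquad\mu_*(A)^2\le1+\ell'^2. \tag{3.7}$$

Also $\delta_*(A)>0$, by (2.2) and $c\ne0$.

The quotient $\delta(A,V)/\delta_*(A)$ is therefore at least $c^2/(4\ell'^2)$, which tends to $\rho-c^2/4$ as $\eta\to0$. Taking first $c$ and then $\eta$ small, we arrive at the converse of Theorem 2.1.

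**THEOREM 3.1.** *For every sequential rule and every $\epsilon>0$ there is a matrix $A\in\mathcal A(\alpha,\beta)$ with $0<\delta_*(A)<\epsilon$ for which the rule gives*

$$\delta(A,V)\ge(\rho-\epsilon)\,\delta_*(A).$$

*Thus $\rho$ is the least factor that a sequential rule can guarantee on $\mathcal A(\alpha,\beta)$, and (2.5) attains it.*

Randomization does not lower this factor. If the signs in Lemma 3.3 are drawn independently and uniformly, then $Yu$ has mean zero whenever $\delta$ has a finite mean. The identity in (3.5) then shows that the mean of $\delta$ is at least $c^2/2$ for some fixed choice of signs.

For the spectral norm define

$$\Phi(K)=\inf\,\sup\{\mu(A,V):A\in\mathcal A(\alpha,\beta),\ \mu_*(A)\le K\},$$

where the infimum is over the sequential rules and $V$ is the scaling given by the rule. The rule may depend on $\alpha$, $\beta$ and $K$.

Let $1<K\le\sqrt\rho$ and $0<c^2<4\rho(1-K^{-2})$. Such a $c$ is admissible in (3.4), and $1+\ell^2=4\rho/(4\rho-c^2)<K^2$. For small $\eta$, (3.7) gives $\mu_*(A)\le K$. Letting $c$ increase to its upper limit in (3.6), we get $\Phi(K)^2\ge1+\rho(1-K^{-2})$. At $K=\sqrt\rho$ this bound equals $\rho$. Since $\Phi$ is nondecreasing, Theorem 2.2 completes the proof of the next result.

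**THEOREM 3.2.** *If $K\ge\sqrt\rho$, then $\Phi(K)=\sqrt\rho$. If $1<K<\sqrt\rho$, then*

$$\sqrt{1-K^{-2}}\,\sqrt\rho\ \le\ \sqrt{\Phi(K)^2-1}\ \le\ \sqrt{1-K^{-2}}\,(\sqrt\rho+1/K).$$

The two bounds differ by at most $1/2$. In particular, for each fixed $K>1$,

$$\Phi(K)\sim\tfrac12\sqrt{(1-K^{-2})\,\beta/\alpha}\qquad(\beta/\alpha\to\infty).$$

Next we drop the bounds on the singular values and repeat the construction. Fix $0<\tau\le1/2$, $M\ge2$ and $\eta>0$, and let $2N$ be the order of an $\eta$-triple. Put $\gamma=\tau M/2$ and $m=\lfloor(n-1)/(2N)\rfloor$. We shall choose a matrix

$$\mathcal B=\operatorname{diag}(B_0,B_1,\ldots,B_m,I)$$

of order $n$. Here $B_0=[1]$, and $B_j$ has the form (3.1) with data $d_j,g_j,T_j,u_j,w_j$. We shall also choose unit vectors $f_j,\tilde f_j$ supported in block $j$, with $\mathcal Bf_j=d_{j+1}\tilde f_j$. All vectors are regarded as elements of $R^n$. Define

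$$L=\tau\sum_{j=1}^mf_{j-1}u_j^T,\qquad\tilde L=\tau\sum_{j=1}^m\tilde f_{j-1}u_j^T,$$

$$A=(I-\tilde L)^{-1}\mathcal B(I-L),\qquad\psi^T=\phi^T(I-L)^{-1}. \tag{3.8}$$

The matrices $L$ and $\tilde L$ map each block into the preceding one and have norm at most $\tau$. By (3.2),

$$(I-\tilde L)(A-\mathcal B)=\tilde L\mathcal B-\mathcal BL=\tau\sum_jg_j\tilde f_{j-1}w_j^T,$$

and therefore

$$A=\mathcal B+\sum_{j=1}^mz_jw_j^T,\qquad z_j=\tau g_j(I-\tilde L)^{-1}\tilde f_{j-1}.$$

The vector $z_j$ is supported in blocks $0,\ldots,j-1$, and it is determined by $g_j$ and the data of those blocks. So the columns of block $j$ have the form required in Lemma 3.3. Moreover, in block $j$ the vector $\psi$ agrees with $\phi+\tau(\psi^Tf_{j-1})u_j$. This part of $\psi$ is known before $f_j$ is chosen.

We can thus choose the data block by block. We do it so that

$$\psi^Tf_j\ge\gamma^j\min(1,d_{j+1})\qquad(j=0,\ldots,m). \tag{3.9}$$

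For $j=0$ take $f_0=\tilde f_0=e_1$ and $d_1=1$. Suppose that (3.9) holds for $j-1$, and put

$$\sigma_-=\min(1,d_j)/M,\qquad\sigma_+=M\max(1,d_j).$$

Then $\sigma_-\sigma_+=d_j$ and $\sigma_+-\sigma_-\ge|d_j-1|$. By (2.4), there is a $g_j\in[0,\sigma_+]$ for which $\begin{bmatrix}d_j&g_j\\0&1\end{bmatrix}$ has the singular values $\sigma_\pm$. Choose the triple by Lemma 3.3. Then $\phi^Tu_j\ge0$, and so

$$\psi^Tu_j\ge\tau\psi^Tf_{j-1}\ge2\gamma^j\sigma_-.$$

By (3.2), $\mathcal B$ acts on the plane of $u_j,w_j$ as the above matrix of order two. Let $f_\pm$ be its unit right singular vectors in this plane, and write $u_j=c_-f_-+c_+f_+$. Clearly $|c_-|\le1$. From $\|\mathcal Bu_j\|=d_j$ we get $|c_+|\le d_j/\sigma_+=\sigma_-$. Hence

$$2\gamma^j\sigma_-\le|\psi^Tf_-|+\sigma_-|\psi^Tf_+|.$$

If $|\psi^Tf_-|\ge\gamma^j\sigma_-$, take $f_j=\pm f_-$ and $d_{j+1}=\sigma_-$. Otherwise $|\psi^Tf_+|\ge\gamma^j$, and we take $f_j=\pm f_+$ and $d_{j+1}=\sigma_+$. With the appropriate sign, (3.9) holds for $j$.

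Since $Ae_1=e_1$ and $\tau\le1/2$, the rule gives

$$\|\Pi_1\|=\|\psi^T(I-L)\|\ge\tfrac12\psi^Tf_m,$$

$$\|A\Pi_1A^{-1}\|=\|\psi^T\mathcal B^{-1}(I-\tilde L)\|\ge\tfrac12\psi^Tf_m/d_{m+1}.$$

To estimate the condition number, consider the smallest interval containing the singular values of $B_0,\ldots,B_j$. For $j=1$ it is $[1/M,M]$. At each later stage $d_j$ lies in the current interval, and either $\sigma_+=M$ or $\sigma_-=1/M$. So only one endpoint can move, by a factor of at most $M$. Thus $\operatorname{cond}(\mathcal B)\le M^{m+1}$. From (3.8) and (3.9) we conclude that

$$\mu(A,V)\ge\gamma^m/2,\qquad\operatorname{cond}(A)\le9M^{m+1}. \tag{3.10}$$

It remains to find a good scaling. Let $U$ be block diagonal, with $j$-th block $B_j^{-1}$ if $1\le j\le m$ and $d_j>1$, and with identity blocks elsewhere. Put $V_*=(I-L)^{-1}U$ and $\Omega=UE_kU^{-1}$. Since $g_j\le M\max(1,d_j)$, (3.3) shows that $\Omega$ and $\mathcal B\Omega\mathcal B^{-1}$ both lie within $M\eta$ of $E_k$ in the Frobenius norm. For the scaling $V_*$,

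$$\Pi_k-E_k=(I-L)^{-1}\{(\Omega-E_k)(I-L)+LE_k-E_kL\}.$$

The matrix $A\Pi_kA^{-1}-E_k$ is given by the same formula, with $\tilde L$ and $\mathcal B\Omega\mathcal B^{-1}$ in place of $L$ and $\Omega$. The $j$-th term of $L$ or $\tilde L$ commutes with $E_k$ unless $k$ belongs to block $j-1$ or block $j$. Each commutator therefore has Frobenius norm at most $2\tau$, and

$$\max\{\|\Pi_k-E_k\|_F,\ \|A\Pi_kA^{-1}-E_k\|_F\}\le3M\eta+4\tau. \tag{3.11}$$

Given $0<\epsilon<1$, take $\tau=\sqrt\epsilon/10$, $M=(2/\tau)^{1/\epsilon}$ and $\eta=\tau/M$. Then (3.11) gives $\delta_*(A)\le98\tau^2<\epsilon$. Also $\gamma=M^{1-\epsilon}$ and $m\ge n/(2N)-1$. Hence (3.10) proves the following theorem, with $q=\gamma^{1/(2N)}$ and $\lambda=1/(18\gamma)$.

**THEOREM 3.3.** *For each $0<\epsilon<1$ there are constants $\lambda>0$ and $q>1$ with the following property. For every sequential rule and every $n\ge2$ there is a nonsingular matrix $A$ of order $n$ with $\delta_*(A)<\epsilon$ for which the rule gives*

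$$\mu(A,V)\ge\lambda\max\{q^n,\ \operatorname{cond}(A)^{1-\epsilon}\}.$$

By Theorem 2.3, the polar scaling has $\mu^2<2e^\epsilon-1$ on these same matrices. It also follows that no sequential rule satisfies $\mu=O(\operatorname{cond}(A)^p)$ with $p<1$ uniformly over all matrices. Thus the exponent in Broyden's bound $\operatorname{cond}(A)$ for Huang's method cannot be lowered for the error and the residual together without prior information. Given $\alpha$ and $\beta$, Theorem 2.2 yields the order $\sqrt{\beta/\alpha}$.

For small $\eta$ the triples of Lemma 3.1 have very large order, so $q$ is close to $1$ when $\epsilon$ is small. The effect appears at small orders if a larger $\mu_*$ is allowed. With $T=e_1e_2^T$, $N=\eta=1$ and $\tau=1/2$, (3.10) and (3.11) give a matrix of order $2m+1$ with $\mu_*(A)\le3M+3$ and $\mu(A,V)\ge(M/4)^m/2$.

Finally we show that growth faster than exponential can always be avoided. At step $k+1$, choose a projector $J_k$ of $\mathcal F_{k+1}$ onto $\mathcal F_k$ that minimizes the larger of its operator norms for $\|x\|$ and $\|Ax\|$. Let $v_{k+1}$ span its nullspace, and put $v_1=e_1$. This uses only $a_1,\ldots,a_{k+1}$. The $k$-th projector of any scaling, restricted to $\mathcal F_{k+1}$, is a candidate, so both norms of $J_k$ are at most $\mu_*(A)$. The resulting scaling has $\Pi_k=J_kJ_{k+1}\cdots J_{n-1}$.

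**THEOREM 3.4.** *There is a sequential rule that gives $\mu(A,V)\le\mu_*(A)^{n-1}$ for every nonsingular matrix $A$ of order $n$.*
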